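# Deep Adversaries and the Minimax Gap in Margin-aware Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal transport (OT) term of margin-aware domain adaptation asks for one transport plan that serves all hypotheses at once. It comes from exchanging a supremum and an infimum. Before the exchange, it is the divergence measured by an adversary with one hidden layer. We ask how much of the resulting gap a deeper adversary recovers. For linear hypotheses in $\mathbb R^d$, we consider networks with $L$ hidden layers, any width, $\ell_1$-normalized weights and arbitrary 1-Lipschitz activations. Their divergence $D_L$ never exceeds the OT term. We prove that for all $d,L\ge2$ the OT term is at most of order $D_L^{1/s_L}$, up to one logarithm, where $s_0=d$ and $s_{L+1}=\frac d2+1-\frac{d}{2s_L}$. Each of these exponents is optimal. They increase strictly from the known one-layer value $2/(d+2)$ to the limit $2/d$. In the plane they are $\frac12,\frac34,\frac45,\frac56,\dots$, so depth closes the gap up to a subpolynomial factor.

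## 1. Introduction

In unsupervised domain adaptation (DA), a classifier trained on a labeled source domain is used on an unlabeled target domain. Learning bounds for this problem contain an alignment term that measures how far apart the two domains are (Ben-David et al., 2010). Adversarial methods measure it by training a discriminator (Ganin et al., 2016), while OT methods measure it by finding a coupling.

Dhouib, Redko & Lartizien (2020) connect the two approaches. They control the target margin violation rate by an adversarial discrepancy, and bound this discrepancy by a supremum of one-dimensional transport costs. They then exchange the supremum over hypotheses with the infimum over plans, which gives a task-dependent OT term. Their adversary is shallow, and they suggest a deep adversarial approach as future work.

We observe that a hierarchy of deep adversaries lies between the two sides of this exchange. This raises a question: *if no adversary of depth $L$ can tell two domains apart, how good a transport plan must exist between them?* Our contributions are the following.

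1. We determine the optimal Hölder exponent between the OT term and the depth-$L$ divergence, for every dimension $d\ge2$ and every depth $L\ge2$. To our knowledge, it was previously known only for $L=1$.
2. We show that the hierarchy is strict. Each additional layer gains a polynomial factor on some pairs of domains, already in the plane and with no restriction on width.
3. We find, up to logarithms, the rate at which norm-bounded networks of each depth $L\ge2$ approximate Lipschitz functions. We also find the smoothness threshold above which they represent all functions of two variables exactly.

Section 2 fixes the notations and reviews earlier results. Section 3 contains the main theorem and its two ingredients, and Section 4 draws the consequences. Complete proofs are in the supplementary material that follows the references.

## 2. Preliminary Knowledge

### 2.1. Problem setup and notations

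Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. Let $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$ be the source and target distributions on $\mathcal X$, and let $\Pi$ be the set of their couplings. We fix a Borel classifier $h:\mathcal X\to[-1,1]$. As in the algorithm of Dhouib et al. (2020), the competing hypotheses are $\mathcal H'=\{\mathbf x\mapsto\mathbf v^T\mathbf x:\|\mathbf v\|_1\le1\}$.

The ramp loss $l^{\rho,\beta}$ equals $1$ below $\rho$, equals $0$ above $\rho+\beta$, and is affine in between. The two alignment terms of that paper are

$$d^{\rho,\beta}_{h,\mathcal H'}:=\sup_{h'\in\mathcal H'}\Big|\mathbb E_{\mathcal D_{\mathcal S}}\,l^{\rho,\beta}(hh')-\mathbb E_{\mathcal D_{\mathcal T}}\,l^{\rho,\beta}(hh')\Big|,$$

$$\mathrm{OT}:=\inf_{\mathcal D\in\Pi}\ \sup_{h'\in\mathcal H'}\ \mathop{\mathbb E}_{\mathbf x_s,\mathbf x_t\sim\mathcal D}\big|hh'(\mathbf x_s)-hh'(\mathbf x_t)\big|.$$

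We have $hh'(\mathbf x)=\mathbf v^T\mathbf z$, where $\mathbf z=h(\mathbf x)\mathbf x$ lies in $\Omega:=[-1,1]^d$. Let $\mu$ and $\nu$ be the laws of $\mathbf z$ in the two domains. By disintegration, every coupling of $\mu$ and $\nu$ lifts to an element of $\Pi$. Hence $\mathrm{OT}$ is the infimum of $\max_k\mathbb E|z_k-z'_k|$ over the couplings of $\mu$ and $\nu$. If $W$ denotes the 1-Wasserstein distance for the metric $\ell_\infty$, then

$$\tfrac1d\,W(\mu,\nu)\le \mathrm{OT}\le W(\mu,\nu).\tag{1}$$

Lipschitz constants on $\Omega$ refer to $\ell_\infty$. The positive constants $C,c$ depend only on $d$, and $C_L,c_L$ only on $d$ and $L$. They may change from line to line.

**Definition 1.** Let $\mathcal G_0=\{\mathbf z\mapsto\mathbf v^T\mathbf z:\|\mathbf v\|_1\le1\}$. Let $\mathcal G_{L+1}$ be the closed convex hull in $C(\Omega)$ of

$$\{\phi\circ g:\ g\in\mathcal G_L,\ \phi:\mathbb R\to\mathbb R\text{ is 1-Lipschitz}\}.$$

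The depth-$L$ divergence and seminorm are

$$D_L(\mu,\nu):=\sup_{g\in\mathcal G_L}\int g\,d(\mu-\nu),\qquad \|f\|_{(L)}:=\inf\{K>0:f\in K\mathcal G_L\}.$$

Thus $\mathcal G_L$ is the closure of the networks with $L$ hidden layers in which each neuron has its own 1-Lipschitz activation and incoming weights of $\ell_1$ norm at most $1$. Width and biases are unrestricted. Networks with learned 1-Lipschitz activations are studied by Neumayer et al. (2022).

### 2.2. Background on adversarial and transport distances

The divergence $D_1$ is a max-sliced Wasserstein distance. The distinction between such max-min distances and their min-max relaxations appears in Paty & Cuturi (2019). For measures on a ball, Bobkov & Götze (2024) proved that $W\le CD_1^{2/(d+2)}$. Niles-Weed & Shkrob (2026) showed that this exponent is sharp. We use these two results only for comparison.

By duality, such inequalities correspond to rates of approximation of Lipschitz functions by networks of norm at most $K$. Most known rates concern the ReLU activation. One hidden layer achieves error of order $K^{-2/(d+1)}$ (Yang & Zhou, 2024). At any fixed depth and for $d\geq 3$, Rademacher complexity arguments rule out exponents above $2/(d-2)$ (E & Wojtowytsch, 2020; Jiao et al., 2023).

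The closest result on the role of depth is the recent preprint arXiv:2612.20642, which obtains a polynomial improvement from a second hidden ReLU layer. Domingo-Enrich (2022) separates ReLU discriminators with one and two hidden layers when the dimension grows. Nakhleh & Nowak (2026) bound the Rademacher complexity and the entropy of deep variation spaces. Our activations are less constrained than ReLU, and in this setting we obtain matching upper and lower exponents at all depths.

## 3. Bounding the Transport Term by Deep Adversaries

### 3.1. A hierarchy between the two alignment terms

**Proposition 1.** *For every $h$ and every pair of domains,*

$$\beta\, d^{\rho,\beta}_{h,\mathcal H'}\ \le\ \sup_{h'\in\mathcal H'}\inf_{\mathcal D\in\Pi}\mathbb E_{\mathcal D}\big|hh'(\mathbf x_s)-hh'(\mathbf x_t)\big|\ =\ D_1\le D_2\le\dots\le \mathrm{OT}.$$

*Proof idea.* Neither averaging nor a 1-Lipschitz activation can increase the mean variation of a function along a fixed plan. □

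The inequality between the two ends is Proposition 1 of Dhouib et al. (2020). Their bound on the target margin violation rate therefore remains valid with any $D_L$ in place of $\mathrm{OT}$. Moreover, minimizing their OT term aligns the domains against adversaries of all depths at once. We now turn to the converse.

### 3.2. The optimal exponent at every depth

Define

$$s_0:=d,\qquad s_{L+1}:=\frac d2+1-\frac d{2s_L}.\tag{2}$$

Since $s_{L+1}-\frac d2=(s_L-\frac d2)/s_L$, the sequence decreases strictly to $d/2$. The numbers $\kappa_L:=1/(s_L-1)$ satisfy

$$\kappa_0=\frac1{d-1},\qquad \kappa_{L+1}=\frac2d(\kappa_L+1).$$

In particular $\kappa_L\le L+1$, with equality when $d=2$.

**Theorem 1.** *Let $d\ge2$, $L\ge2$ and $0<\varepsilon\le1$.*

*(a) For every $h$ and every pair of domains with $D_L\le\varepsilon$,*

$$\mathrm{OT}\le C^L\,\varepsilon^{1/s_L}\log(e/\varepsilon).$$

*(b) Let $h(\mathbf x)=\mathbf w^T\mathbf x$ with $\|\mathbf w\|_2=1$. There are two domains, both supported in $\{h\ge1/2\}$, such that*

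$$D_L\le\varepsilon\qquad\text{and}\qquad \mathrm{OT}\ge c_L\,\varepsilon^{1/s_L}.$$

*Table 1. Optimal exponents. The column $L=1$ is the known value $2/(d+2)$.*

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | limit |
|---|---|---|---|---|---|
| $d=2$ | 1/2 | 3/4 | 4/5 | 5/6 | 1 |
| $d=3$ | 2/5 | 4/7 | 14/23 | 46/73 | 2/3 |
| $d=4$ | 1/3 | 5/11 | 11/23 | 23/47 | 1/2 |

Depth one is exceptional, since the recursion would predict $1/s_1=2/(d+1)$. The proof shows that one layer attains this predicted efficiency, up to logarithms, on functions with randomized signs. A second layer can undo the randomization, so the exception does not propagate.

### 3.3. Building fine patterns from coarse ones

Part (a) follows from an approximation result. Write $\ell_N:=(1+\log N)^{d/2}$.

**Proposition 2** (Upper bound)**.** *Let $L\ge2$ and let $N$ be a power of two. For every 1-Lipschitz $f$ on $\Omega$ there is a function $g$ with*

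$$\|f-g\|_\infty\le1/N\qquad\text{and}\qquad\|g\|_{(L)}\le C^LN^{s_L-1}\ell_N.$$

*Proof idea.* Let $A_L(N)$ be the seminorm needed to produce any sign pattern on a grid of step $1/N$. Multiply a signed measure by a product of $d$ random univariate functions oscillating at that step. In each cell of a coarser grid of step $1/M$, a fraction of order $(M/N)^{d/2}$ of the fine-scale mass survives cancellation. A coarse pattern can collect what survives, and one more layer multiplies all these factors together. This gives

$$A_{L+1}(N)\le C\,(N/M)^{d/2}\big(A_L(M)+N\big).$$

Choosing $M$ so that $A_L(M)\approx N$ yields (2). □

Random signs are used to bring high frequencies down to a coarse sampler in the random demodulator of Tropp et al. (2010). They are used to flatten a transform in Ailon & Chazelle (2009). Both devices appear in our proof. The gain from depth arises because the costs of the factors add: the oscillating factors already cost $N$, so a coarse pattern of cost $N$ only changes the constant.

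### 3.4. Domains that a given depth cannot separate

**Proposition 3** (Lower bound)**.** *Let $L\ge1$, let $N\ge2$ be a power of two, and divide $\Omega$ into $N^d$ equal cubes. There are mutually singular probability measures $\mu,\nu$, with densities constant on each cube, such that*

$$W(\mu,\nu)\ge c/N\qquad\text{and}\qquad D_L(\mu,\nu)\le C_LN^{-s_L}.$$

*Proof idea.* We show by induction that $\mathcal G_L$, modulo constants, has $L^2$ entropy $O(\varepsilon^{-d/s_L})$. The component of a neuron at scale $1/N$ has norm $O(1/N)$. Dudley's integral can therefore be cut at that radius, and the next layer has Gaussian width $O(N^{d/(2s_L)-1})$ at that scale. Width is unchanged by convex hulls, and Sudakov's inequality converts it back into entropy. The measures are the positive and negative parts of a Gaussian noise at scale $1/N$. □

Gaussian methods for the entropy of convex hulls are classical (see Li & Linde, 2000). Applied one spatial scale at a time, they produce the same recursion (2) as the construction of Section 3.3.

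## 4. Consequences for Deep Alignment

### 4.1. Every layer counts

**Corollary 1.** *For every $d\ge2$ and $L\ge1$, the pairs of Proposition 3 satisfy*

$$D_L\le C_LN^{-s_L}\qquad\text{and}\qquad D_{L+1}\ge c_LN^{-s_{L+1}}/\ell_N.$$

*In particular, no multiple of $\mathcal G_L$ contains $\mathcal G_{L+1}$.*

A missing layer thus cannot be made up for by width, nor by a constant factor in the weights.

### 4.2. Large depth and finite samples

Since the constant in Theorem 1(a) is only exponential in $L$, the depth can be chosen according to the accuracy.

**Corollary 2.** *Suppose that $\sup_LD_L\le\varepsilon$, where $0<\varepsilon\le1$. Then*

$$\mathrm{OT}\le\varepsilon\, e^{C\sqrt{\log(e/\varepsilon)}}\quad\text{if }d=2,\qquad\qquad \mathrm{OT}\le C\varepsilon^{2/d}\log^C(e/\varepsilon)\quad\text{if }d\ge3.$$

The limit $2/d$ has a statistical meaning. The next fact is a routine Gaussian chain rule in the spirit of Maurer (2014).

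**Proposition 4.** *If $\mu_n$ is the empirical measure of $n$ independent draws from $\mu$, then $\mathbb E\,D_L(\mu_n,\mu)\le C^L/\sqrt n$ for all $L\geq 1$.*

Now let $\mu$ be uniform on a cube. Every measure with $n$ atoms is at Wasserstein distance at least of order $n^{-1/d}$ from $\mu$. So a divergence $D$ that converges at rate $n^{-1/2}$ can satisfy $W\le CD^\theta$ only if $\theta\le2/d$. Deep adversaries approach this ceiling, and for $d\ge3$ they do so geometrically fast in $L$.

### 4.3. Approximation and superpositions

Let $\mathcal E_L(K)$ be the largest uniform distance from a 1-Lipschitz function on $\Omega$ to the set $K\mathcal G_L$.

**Corollary 3.** *Let $L\ge2$.*

*(a) For all $K\ge2$,*

$$c_LK^{-\kappa_L}\le\mathcal E_L(K)\le C_L\big(K^{-1}\log^{d/2}K\big)^{\kappa_L}.$$

*(b) Let $d=2$ and $0<\eta\le1$. If $\eta>\frac1{L+1}$, then every $f\in C^{1,\eta}(\Omega)$ has $\|f\|_{(L)}<\infty$. If $\eta<\frac1{L+1}$, then some $f\in C^{1,\eta}(\Omega)$ has $\|f\|_{(L)}=\infty$.*

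In the plane, the rate in (a) is $K^{-(L+1)}$ up to logarithms. For $d\ge3$, the exponent $\kappa_L$ increases to $2/(d-2)$, the barrier recalled in Section 2.2. The lower bound applies in particular to ReLU networks whose layerwise $\ell_1$ weight norms have product at most $K$. For those networks, it improves that barrier polynomially at each fixed depth.

Part (b) is related to the superposition theorem of Kolmogorov (1957), whose univariate functions are merely continuous. If they must be Lipschitz, and norm-bounded limits of sums are allowed, then the depth needed for all of $C^{1,\eta}(\Omega)$ is $1/\eta+O(1)$.

## 5. Conclusion and Future Perspectives

We have shown that the inf-sup inequality of margin-aware DA contains a strict hierarchy of adversarial divergences, and we have computed how well each level controls the transport term.

Several points are not settled here. The two parts of Theorem 1 differ by a logarithm, which enters only through Lemma 3 below. The constant in Theorem 1(b) depends on $L$, so we do not claim that Corollary 2 is optimal. In particular, we have not determined whether $\sup_LD_L$ is equivalent to the transport term in the plane. Our upper bounds use activations that oscillate many times, and finding the exact exponents for a fixed activation such as the ramp is a natural next step. Finally, our results concern the value of the adversary's problem and give no efficient algorithm for solving it.

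---

# Supplementary Material

## A. Basic Facts

### A.1. The network classes

By induction, each $\mathcal G_L$ is closed, convex and symmetric, consists of 1-Lipschitz functions, and is contained in $\mathcal G_{L+1}$. For $L\ge1$ it is invariant under adding constants. Hence $\|\cdot\|_{(L)}$ is a lower semicontinuous seminorm with values in $[0,\infty]$, and it is nonincreasing in $L$. Rescaling the activation gives

$$\|\phi\circ g\|_{(L+1)}\le\mathrm{Lip}(\phi)\,\|g\|_{(L)}.\tag{3}$$

Here $\phi$ need only be Lipschitz on an interval containing the range of $g$.

### A.2. Standard tools

**(T1)** Let $\sigma_{j,l}$ be independent uniform signs. For $\mathbf k\in\mathbb Z^d$, put $\sigma_{\mathbf k}=\prod_{j=1}^d\sigma_{j,k_j}$. For a finite sum $X=\sum_{\mathbf k}a_{\mathbf k}\sigma_{\mathbf k}$ and $r\ge2$, the inequality of Bonami (1970) states that

$$(\mathbb E|X|^r)^{1/r}\le(r-1)^{d/2}\|a\|_2.$$

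Taking $r=4$ and applying Hölder's inequality gives $\mathbb E|X|\ge3^{-d}\|a\|_2$.

The remaining tools can be found in Vershynin (2018, Chapters 4, 7 and 8). For a bounded subset $A$ of a Hilbert space, let $H(A,\varepsilon)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $A$. In finite dimension, let $w(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$, where $\gamma$ is a standard Gaussian vector.

**(T2)** The inequalities of Sudakov and Dudley state that, with universal constants,

$$c\,\sup_{\varepsilon>0}\varepsilon\sqrt{H(A,\varepsilon)}\le w(A)\le C\int_0^{\mathrm{diam}A}\sqrt{H(A,\varepsilon)}\,d\varepsilon.$$

**(T3)** A ball of radius $R$ in dimension $n$ has $H\le n\log(3R/\varepsilon)$ for $\varepsilon\le R$. The set $\Phi$ of 1-Lipschitz functions on $[-2,2]$ that vanish at $0$ contains an $\varepsilon$-net, for the uniform norm, with at most $e^{C/\varepsilon}$ elements. We extend the elements of $\Phi$ to $\mathbb R$ by constants.

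**(T4)** The Sudakov–Fernique inequality states that $\mathbb E\sup X_t\le\mathbb E\sup Y_t$ whenever two centered Gaussian processes satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$.

### A.3. Proof of Proposition 1

The function $\beta l^{\rho,\beta}$ is 1-Lipschitz, so $\beta d^{\rho,\beta}_{h,\mathcal H'}\le D_1$. The supremum defining $D_1$ may be restricted to the functions $\phi(\mathbf v^T\mathbf z)$. The stated formula for $D_1$ is then Kantorovich–Rubinstein duality on the line.

Fix a coupling of $\mu$ and $\nu$, and put $\delta=\max_k\mathbb E|z_k-z_k'|$. The set of functions $g$ with $\mathbb E|g(\mathbf z)-g(\mathbf z')|\le\delta$ is closed and convex. It contains $\mathcal G_0$ and is stable under composition with 1-Lipschitz functions. It therefore contains every $\mathcal G_L$, and $D_L\le\delta$. Taking the infimum over couplings gives $D_L\le\mathrm{OT}$. □

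## B. The Upper Bound

For an integer $N\ge1$ and $\mathbf k\in I_N:=\{-N,\dots,N\}^d$, put

$$\Lambda(t)=(1-|t|)_+,\qquad\Lambda^N_{\mathbf k}(\mathbf z)=\prod_{j=1}^d\Lambda(Nz_j-k_j).$$

These functions form a partition of unity on $\Omega$. A *pattern of resolution $N$* is a function $\sum_{\mathbf k}c_{\mathbf k}\Lambda^N_{\mathbf k}$ with all $|c_{\mathbf k}|\le1$. Equivalently, it is a continuous function that is bounded by $1$ and multi-affine on each cell of the grid of step $1/N$. Let $A_L(N)$ be the supremum of $\|p\|_{(L)}$ over these patterns.

A *carrier of slope $R$* is a function $u(\mathbf z)=\prod_{j=1}^du_j(z_j)$ in which each $u_j:[-1,1]\to[-1,1]$ is $R$-Lipschitz.

### B.1. Three lemmas

**Lemma 1** (Products)**.** *Let $L\ge1$, let $\|p\|_\infty\le1$, and let $u$ be a carrier of slope $R$. Then*

$$\|pu\|_{(L+1)}\le C\big(\|p\|_{(L)}+R\big).$$

*Proof.* Put $a_0=p$ and $a_j=u_j(z_j)$. By (3), $\|a_j\|_{(L)}\le R$ for $j\ge1$. The polarization identity reads

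$$a_0a_1\cdots a_d=\frac1{2^{d+1}(d+1)!}\sum_{e\in\{\pm1\}^{d+1}}e_0\cdots e_d\Big(\sum_{j=0}^de_ja_j\Big)^{d+1}.$$

Each inner sum takes values in $[-d-1,d+1]$ and has depth-$L$ seminorm at most $\|p\|_{(L)}+dR$. Apply (3) with $\phi(t)=t^{d+1}$. □

Call $\psi:\mathbb R\to[0,1]$ a *window* if it is continuous, vanishes outside $(-1,1)$, and its integer translates sum to $1$. The function $\Lambda$ is a window, and $C^\infty$ windows exist. Put $\Psi(\mathbf z)=\prod_j\psi(z_j)$. Let $\mathcal P_\psi(M)$ be the set of functions

$$\sum_{\mathbf m\in I_M}c_{\mathbf m}\Psi(M\mathbf z-\mathbf m),\qquad c_{\mathbf m}\in\{\pm1\}.$$

**Lemma 2** (Demodulation)**.** *Let $\psi$ be a window, $1\le M\le N$ and $L\ge1$. Suppose that $\|pu\|_{(L)}\le B$ for every $p\in\mathcal P_\psi(M)$ and every carrier $u$ of slope $2N$. Then*

$$A_L(N)\le 3^d(5N/M)^{d/2}B.$$

*Proof.* Write $\lambda=3^d(5N/M)^{d/2}$, and let $\xi$ be a finite signed measure on $\Omega$. Draw independent signs $\sigma_{j,l}$ and set $u_j(t)=\sum_{l=-N}^N\sigma_{j,l}\Lambda(Nt-l)$. Then

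$$u=\prod_ju_j(z_j)=\sum_{\mathbf k}\sigma_{\mathbf k}\Lambda_{\mathbf k}^N$$

is a carrier of slope $2N$. Define

$$a_{\mathbf m,\mathbf k}=\int\Psi(M\mathbf z-\mathbf m)\Lambda^N_{\mathbf k}(\mathbf z)\,d\xi,\qquad b_{\mathbf m}=\int\Psi(M\mathbf z-\mathbf m)u(\mathbf z)\,d\xi=\sum_{\mathbf k}\sigma_{\mathbf k}a_{\mathbf m,\mathbf k}.$$

If $a_{\mathbf m,\mathbf k}\ne0$, then $|k_j/N-m_j/M|<1/N+1/M$ for all $j$. For each $\mathbf m$, this allows at most $(5N/M)^d$ values of $\mathbf k$. By (T1) and the Cauchy–Schwarz inequality,

$$\lambda\,\mathbb E|b_{\mathbf m}|\ge\sum_{\mathbf k}|a_{\mathbf m,\mathbf k}|.$$

We sum over $\mathbf m$ and use $\sum_{\mathbf m}a_{\mathbf m,\mathbf k}=\int\Lambda^N_{\mathbf k}d\xi$. It follows that some choice of the signs satisfies

$$\sum_{\mathbf k}\Big|\int\Lambda^N_{\mathbf k}\,d\xi\Big|\le\lambda\sum_{\mathbf m}|b_{\mathbf m}|=\lambda\int pu\,d\xi,$$

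where $p\in\mathcal P_\psi(M)$ has coefficients chosen so that $c_{\mathbf m}b_{\mathbf m}=|b_{\mathbf m}|$. Consequently, every pattern $f$ of resolution $N$ satisfies

$$\int f\,d\xi\le\lambda B\sup_{g\in\mathcal G_L}\int g\,d\xi.$$

This holds for every $\xi$, and $\mathcal G_L$ is closed and convex in $C(\Omega)$. By the Hahn–Banach theorem, $f\in\lambda B\,\mathcal G_L$. □

The third lemma starts the recursion. Note that $s_1=(d+1)/2$.

**Lemma 3** (Randomized first layer)**.** *Fix a $C^\infty$ window $\psi$ and let $1\le M\le N$. For every $p\in\mathcal P_\psi(M)$ and every carrier $u$ of slope $2N$,*

$$\|pu\|_{(2)}\le C\big(M^{s_1}\ell_M+N\big).$$

*Proof.* **Step 1: moving signs into the carrier.** Split $I_M$ into its $3^d$ residue classes modulo $3$. By the triangle inequality, it suffices to treat $p=\sum_{\mathbf m\in I}c_{\mathbf m}\Psi(M\mathbf z-\mathbf m)$ for a single class $I$.

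As $l$ ranges over the $j$-th coordinates of $I$, the intervals $[(l-1)/M,(l+1)/M]$ are separated by gaps of length $1/M$. So for any signs $\sigma_{j,l}$ there is a $2M$-Lipschitz function $\chi_j$, with values in $[-1,1]$, that equals $\sigma_{j,l}$ on the interval of index $l$. Put

$$q(\mathbf z)=\sum_{\mathbf m\in I}c_{\mathbf m}\sigma_{\mathbf m}\Psi(M\mathbf z-\mathbf m).$$

Then $\|q\|_\infty\le1$ and $pu=q\cdot\prod_j(\chi_ju_j)(z_j)$. The last product is a carrier of slope $4N$. By Lemma 1, it remains to find signs for which $\|q\|_{(1)}\le CM^{s_1}\ell_M$.

**Step 2: decomposition into ridge functions.** Fourier inversion in polar coordinates gives $\Psi(\mathbf z)=\int_{S^{d-1}}\Psi_\theta(\theta^T\mathbf z)\,d\theta$, where

$$\Psi_\theta(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\widehat\Psi(r\theta)\,e^{irt}\,r^{d-1}\,dr.$$

Since $\widehat\Psi$ is a Schwartz function, $\Psi'_\theta$ and $\Psi''_\theta$ are bounded uniformly in $\theta$ and $t$. One integration by parts in $r$ also gives $|\Psi_\theta'(t)|\le C/(1+|t|)$. We obtain

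$$q(\mathbf z)=\int_{S^{d-1}}q_\theta(\theta^T\mathbf z)\,d\theta,\qquad q_\theta(t)=\sum_{\mathbf m\in I}c_{\mathbf m}\sigma_{\mathbf m}\Psi_\theta(Mt-\theta^T\mathbf m).$$

This integral is a uniform limit of Riemann sums, and $\|\theta\|_1\le\sqrt d$. By (3) and lower semicontinuity,

$$\|q\|_{(1)}\le\sqrt d\int_{S^{d-1}}\ \sup_{|t|\le\sqrt d}|q_\theta'(t)|\,d\theta.\tag{4}$$

**Step 3: choosing the signs.** Take the $\sigma_{j,l}$ independent and uniform, and fix $\theta$. Some coordinate satisfies $|\theta_j|\ge d^{-1/2}$. Summing first over that coordinate, we get

$$\mathbb E\,q'_\theta(t)^2\le CM^2\sum_{\mathbf m\in I}\big(1+|Mt-\theta^T\mathbf m|\big)^{-2}\le CM^{d+1}.$$

We also have the deterministic bound $|q''_\theta|\le CM^{d+2}$. The supremum in (4) therefore exceeds the maximum over a grid of $CM^{d+2}$ values of $t$ by at most $C$. Applying (T1) with $r=2+\log M$ at each grid point gives

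$$\mathbb E\sup_{|t|\le\sqrt d}|q'_\theta(t)|\le C+(CM^{d+2})^{1/r}(r-1)^{d/2}\,CM^{(d+1)/2}\le CM^{s_1}\ell_M.$$

Integrating over $\theta$ shows that the right side of (4) has expectation at most $CM^{s_1}\ell_M$. Suitable signs therefore exist. □

### B.2. Proof of Proposition 2

Let $1\le M\le N$. Lemmas 2 and 3 give

$$A_2(N)\le C(N/M)^{d/2}\big(M^{s_1}\ell_M+N\big).\tag{5}$$

For $L\ge2$, Lemmas 1 and 2 with $\psi=\Lambda$ give

$$A_{L+1}(N)\le C(N/M)^{d/2}\big(A_L(M)+N\big).\tag{6}$$

For $L\ge1$, choose $M=\lceil(N/\ell_N)^{1/s_L}\rceil$. Since $1\le d/2<s_L\le d$, we have $M\le N$ and

$$M^{s_L}\ell_M\le2^d\max(N,\ell_N)\le CN.$$

By (2), we also have

$$(N/M)^{d/2}\,N\le N^{s_{L+1}}\,\ell_N^{\,d/(2s_L)}\le N^{s_{L+1}}\ell_N.$$

Thus (5) gives $A_2(N)\le CN^{s_2}\ell_N$. Each application of (6) multiplies the constant by a factor that depends only on $d$. By induction,

$$A_L(N)\le C^LN^{s_L}\ell_N\qquad\text{for all }L\ge2\text{ and }N\ge1.\tag{7}$$

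Now let $f$ be 1-Lipschitz, and consider its interpolants $f_j=\sum_{\mathbf k}f(2^{-j}\mathbf k)\Lambda^{2^j}_{\mathbf k}$. They satisfy $\|f-f_j\|_\infty\le2^{-j}$. The function $f_0-f(\mathbf 0)$ is a pattern of resolution $1$. The dyadic grids are nested, so $f_j-f_{j-1}$ is $3\cdot2^{-j}$ times a pattern of resolution $2^j$. For $N=2^J$, we obtain from (7) that

$$\|f_J\|_{(L)}\le3\sum_{j=0}^J2^{-j}A_L(2^j)\le\frac{3C^L}{1-2^{1-s_L}}\,N^{s_L-1}\ell_N.$$

Since $s_L-1\ge1/(L+1)$, the denominator is at least $1/(2L+2)$. It can be absorbed into $C^L$, and we take $g=f_J$. □

### B.3. Proof of Theorem 1(a)

By Kantorovich–Rubinstein duality and Proposition 2, every power of two $N$ satisfies

$$W(\mu,\nu)\le\frac2N+C^LN^{s_L-1}\ell_N\,D_L(\mu,\nu).\tag{8}$$

Put $\ell=\log^{d/2}(e/\varepsilon)$. We claim that $W\le C^L(\varepsilon\ell)^{1/s_L}$. If $\varepsilon\ell\ge1$, this follows from $W\le2$.

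Otherwise, let $N$ be the largest power of two that is at most $(\varepsilon\ell)^{-1/s_L}$. Then $N\le1/\varepsilon$, so $\ell_N\le\ell$ and $N^{s_L}\ell_N\varepsilon\le1$. Now (8) gives $W\le(2+C^L)/N$, which proves the claim.

Finally, $\ell^{1/s_L}\le\log(e/\varepsilon)$ because $s_L>d/2$, and $\mathrm{OT}\le W$ by (1). □

## C. The Lower Bound

We work in $L^2(\Omega)$ with the uniform probability measure. Let $P_j$ be the conditional expectation for the partition of $\Omega$ into $2^{jd}$ equal cubes. For $j\ge1$, the operator $Q_j=P_j-P_{j-1}$ is the orthogonal projection onto a space $E_j$ of dimension $n_j=2^{jd}-2^{(j-1)d}$. It annihilates constants, and

$$\|Q_jf\|_{L^2}\le2^{2-j}\qquad\text{for every 1-Lipschitz }f.\tag{9}$$

Let $\mathcal K_L=\{g-P_0g:g\in\mathcal G_L\}$. Its elements take values in $[-2,2]$.

### C.1. Entropy and width

**Lemma 4.** *For all $L\ge0$ and $\varepsilon>0$,*

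$$H(\mathcal K_L,\varepsilon)\le C_L\,\varepsilon^{-d/s_L}.\tag{10}$$

*For all $L\ge1$ and $j\ge1$,*

$$w(Q_j\mathcal G_L)\le C_L\,2^{j(d/2-s_L)}.\tag{11}$$

*Proof.* The set $\mathcal K_0$ is bounded and $d$-dimensional, and $d/s_0=1$. So (10) holds for $L=0$ by (T3). Assume (10) at depth $L$, and write $s=s_{L+1}$.

**From entropy to width.** Let $\mathcal A=\{\phi\circ g:\phi\in\Phi,\ g\in\mathcal K_L\}$. For $\phi,\phi'\in\Phi$ and any $g,g'\in L^2$,

$$\|\phi\circ g-\phi'\circ g'\|_{L^2}\le\|\phi-\phi'\|_\infty+\|g-g'\|_{L^2}.$$

Since $d/s_L\ge1$, the bounds (10) and (T3) give $H(\mathcal A,\varepsilon)\le C_L\varepsilon^{-d/s_L}$. The same bound holds for the projection $Q_j\mathcal A$.

Each function in the generating set of $\mathcal G_{L+1}$ differs from an element of $\mathcal A$ by a constant. Hence $Q_j\mathcal G_{L+1}$ lies in the closed convex hull of $Q_j\mathcal A$. We apply Dudley's inequality, using (9) and $d/s_L<2$:

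$$w(Q_j\mathcal G_{L+1})\le w(Q_j\mathcal A)\le C_L\int_0^{2^{3-j}}\varepsilon^{-d/(2s_L)}\,d\varepsilon\le C_L\,2^{-j(1-d/(2s_L))}=C_L\,2^{j(d/2-s)}.$$

This is (11) at depth $L+1$.

**From width to entropy.** Fix $J\ge1$. Put $\tau=(s-d/2)/2>0$ and $\varepsilon_j=2^{-Js-\tau|j-J|}$.

For $j>J$, Sudakov's inequality gives

$$H(Q_j\mathcal G_{L+1},\varepsilon_j)\le C_L\,2^{j(d-2s)}\varepsilon_j^{-2}=C_L\,2^{Jd}\,2^{-2\tau(j-J)}.$$

For $j\le J$, it gives $H(Q_j\mathcal G_{L+1},2^{-js})\le C_L2^{jd}$. Covering each of these balls of $E_j$ by means of (T3), we get

$$H(Q_j\mathcal G_{L+1},\varepsilon_j)\le C_L\,2^{jd}\,(1+J-j).$$

The sum of these entropies over all $j\ge1$ is at most $C_L2^{Jd}$. In particular, all but finitely many of the covers consist of a single ball.

Every $g\in\mathcal K_{L+1}$ equals $\sum_jQ_jg$ in $L^2$. If the projections of two such functions lie in the same ball for every $j$, then the functions are at distance at most $2(\sum_j\varepsilon_j^2)^{1/2}\le C_L2^{-Js}$. Therefore

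$$H(\mathcal K_{L+1},C_L2^{-Js})\le C_L2^{Jd}\qquad\text{for all }J\ge1.$$

The entropy is nonincreasing in $\varepsilon$ and vanishes for $\varepsilon\ge2$. This proves (10) at depth $L+1$. □

### C.2. Proof of Proposition 3

Let $N=2^j$, and let $\gamma$ be a standard Gaussian vector of $E_j$. At almost every point $\mathbf z$, the variable $\gamma(\mathbf z)$ is centered Gaussian with variance $n_j$, the diagonal value of the kernel of $Q_j$. Hence $\mathbb E\|\gamma\|_{L^1}\ge cN^{d/2}$. By (11),

$$\mathbb E\sup_{g\in\mathcal G_L}\langle\gamma,g\rangle\le C_LN^{-s_L}\,\mathbb E\|\gamma\|_{L^1}.$$

So there is a nonzero $\xi\in E_j$ with $\sup_{g\in\mathcal G_L}\langle\xi,g\rangle\le C_LN^{-s_L}\|\xi\|_{L^1}$. Normalize it so that $\|\xi\|_{L^1}=2$. Since $\xi$ has mean zero, its positive and negative parts are the densities of two probability measures $\mu$ and $\nu$. They satisfy $D_L(\mu,\nu)\le2C_LN^{-s_L}$.

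Let $\Gamma$ be the union of the boundaries of the $N^d$ cubes, and put

$$f(\mathbf z)=\mathrm{sgn}(\xi(\mathbf z))\,\mathrm{dist}(\mathbf z,\Gamma).$$

A segment joining two different cubes meets $\Gamma$, so $f$ is 1-Lipschitz. The mean of $\mathrm{dist}(\cdot,\Gamma)$ on each cube is at least $c/N$. Thus $W(\mu,\nu)\ge\langle\xi,f\rangle\ge c/N$. □

### C.3. Proof of Theorem 1(b)

Take the pair of Proposition 3 for the least power of two $N\ge2$ such that $C_LN^{-s_L}\le\varepsilon$. Then $D_L\le\varepsilon$ and $W\ge c_L\varepsilon^{1/s_L}$. It remains to realize this pair by domains on $\mathcal X$.

Push both measures forward by $\mathbf z\mapsto\mathbf w/2+\lambda\mathbf z$, where $\lambda=1/(4\sqrt d)$. This multiplies $W$ by $\lambda$. If $g\in\mathcal G_L$, then $\mathbf z\mapsto\lambda^{-1}g(\mathbf w/2+\lambda\mathbf z)$ also belongs to $\mathcal G_L$, by induction on $L\ge1$. So $D_L$ does not increase.

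The new measures are supported in the Euclidean ball of center $\mathbf w/2$ and radius $1/4$. On this ball, $\mathbf w^T\mathbf z\ge1/4$ and $\|\mathbf z\|_2^2\le\mathbf w^T\mathbf z$. Let $\mathcal D_{\mathcal S}$ and $\mathcal D_{\mathcal T}$ be the images of the two measures under

$$\mathbf z\mapsto\mathbf x=\mathbf z/\sqrt{\mathbf w^T\mathbf z}.$$

Then $\mathbf x\in\mathcal X$, $h(\mathbf x)\ge1/2$ and $h(\mathbf x)\mathbf x=\mathbf z$. The conclusion follows from (1). □

## D. Proofs for Section 4

**Proof of Corollary 1.** The pair satisfies $W\ge c/N$. Apply (8) at depth $L+1$, with a power of two $N'\le CN$ chosen so that $2/N'\le c/(2N)$. This gives $D_{L+1}\ge c_LN^{-s_{L+1}}/\ell_N$.

An inclusion $\mathcal G_{L+1}\subseteq K\mathcal G_L$ would imply $D_{L+1}\le KD_L$. This fails for large $N$, because $s_{L+1}<s_L$. □

**Proof of Corollary 2.** Put $t=\log(e/\varepsilon)\geq 1$. If $d=2$, then $1/s_L=1-1/(L+2)$. Theorem 1(a) gives

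$$\mathrm{OT}\le\varepsilon\,t\,C^Le^{t/(L+2)},$$

and we take $L=1+\lceil\sqrt t\,\rceil$.

If $d\ge3$, the identity $s_{L+1}-\frac d2=(s_L-\frac d2)/s_L$ gives $s_L-\frac d2\le\frac d2(2/d)^L$. Hence $2/d-1/s_L\le(2/d)^L$, and

$$\mathrm{OT}\le\varepsilon^{2/d}\,t\,C^L\exp\big(t(2/d)^L\big).$$

We take $L=2+\lceil\log t/\log(d/2)\rceil$. □

**Proof of Proposition 4.** Fix $\mathbf z_1,\dots,\mathbf z_n\in\Omega$. Let $G_L$ be the Gaussian width in $\mathbb R^n$ of the set of vectors $(g(\mathbf z_i)-g(\mathbf 0))_{i\le n}$, $g\in\mathcal G_L$. Then $G_0\le\sqrt{nd}$.

For $j\ge0$ and $\phi\in\Phi$, let $\pi_j\phi$ be a nearest point to $\phi$ in the $2^{-j}$-net of (T3). Put

$$Z_\phi=\sum_{j\ge0}2^{-j}\gamma_{j,\pi_j\phi},$$

with independent standard Gaussians indexed by the levels and the net points. Then $\mathbb E\sup_\phi Z_\phi\le C\sum_j2^{-j/2}\le C$.

Suppose that $\delta=\|\phi-\phi'\|_\infty>0$. The least $j\geq 0$ with $2^{1-j}<\delta$ satisfies $\pi_j\phi\ne\pi_j\phi'$ and $2^{-j}\ge\delta/4$. So $\mathbb E(Z_\phi-Z_{\phi'})^2\ge\delta^2/8$.

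Let $\gamma_1,\dots,\gamma_n$ be further independent standard Gaussians. For $g\in\mathcal G_L$ with $g(\mathbf 0)=0$ and $\phi\in\Phi$, we can now use (T4) to compare

$$\sum_i\gamma_i\phi(g(\mathbf z_i))\qquad\text{with}\qquad\sqrt2\sum_i\gamma_ig(\mathbf z_i)+4\sqrt n\,Z_\phi.$$

This gives $G_{L+1}\le\sqrt2\,G_L+C\sqrt n$. Hence $G_L\le C^L\sqrt n$ for $L\geq1$, whatever the points. Gaussian symmetrization gives $\mathbb E\,D_L(\mu_n,\mu)\le\sqrt{2\pi}\,\mathbb E\,G_L/n$, which completes the proof. □

**Proof of Corollary 3.** (a) For the upper bound, apply Proposition 2 with the largest power of two $N\le c_L(K/\log^{d/2}K)^{\kappa_L}$. If $c_L$ is small enough, the approximant has seminorm at most $K$. If no such $N$ exists, the constant approximant $f(\mathbf 0)$ already satisfies the bound.

For the lower bound, the pairs of Proposition 3 give

$$c/N\le W\le2\mathcal E_L(K)+KD_L\le2\mathcal E_L(K)+C_LKN^{-s_L}.$$

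We take $N$ comparable to a large constant times $K^{\kappa_L}$.

(b) Here $s_L=1+\frac1{L+1}$. The interpolation of Section B.2 is local and positive, and it reproduces affine functions. So for $f\in C^{1,\eta}$,

$$\|f-f_j\|_\infty\le C\,2^{-j(1+\eta)}\|f\|_{C^{1,\eta}}.$$

By lower semicontinuity,

$$\|f\|_{(L)}\le C\|f\|_{C^{1,\eta}}\sum_{j\ge0}2^{-j(1+\eta)}A_L(2^j).$$

By (7), the series converges when $1+\eta>s_L$.

Conversely, suppose that $\|\cdot\|_{(L)}$ is finite on the Banach space $C^{1,\eta}(\Omega)$. It is lower semicontinuous, so Baire's theorem gives a constant $B$ with $\|f\|_{(L)}\le B\|f\|_{C^{1,\eta}}$ for all $f$.

Take the pair of Proposition 3. In the interior of each of its squares, place a rescaled copy of a fixed nonnegative smooth bump, with height $N^{-1-\eta}$ and with the sign of $\mu-\nu$ on that square. The sum $f$ of these bumps satisfies $\|f\|_{C^{1,\eta}}\le C$. Therefore

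$$cN^{-1-\eta}\le\int f\,d(\mu-\nu)\le CB\,D_L\le C_LB\,N^{-s_L}.$$

Letting $N\to\infty$ forces $1+\eta\ge s_L$. □
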